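# HINGES AND DENSITY FILTERS: SHARP BOUNDS FOR COMPLIANT MECHANISM DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimized compliant mechanisms tend to consist of rigid parts joined by very thin hinges, even when the densities are filtered. This paper determines how closely a filtered SIMP design can imitate a rigid linkage in linear elasticity. Performance is measured by the selectivity $S$, which compares the output compliances with the input free and blocked. If the input and output directions differ, a Gaussian filter of width $r$ forces $S=O(r^{-2})$, whatever the topology, volume and stiffness contrast. For a force inverter, with an arbitrarily small lower bound on the densities, the optimal $S$ has order $r^{-\max\{2,\alpha\}}$ for kernels with tails $\exp(-|x|^\alpha)$, $\alpha\ge1$. It is infinite, for small $r$, for every radial log-concave kernel of compact support. For a Gaussian-filtered plane inverter designed in an infinite strip of half-width $H$, with SIMP exponent $p$ and Poisson's ratio zero, the optimum is asymptotic to $pH^2/(4r^2)$. The upper bounds rest on a Korn-type inequality for weights with semiconvex logarithm.

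**Mathematical subject classification:** Primary: 74P15; Secondary: 49Q10, 74B05.

**Key words:** Topology optimization – Compliant mechanisms – Density filters – Hinges – Korn's inequality.

## 1. Introduction

A compliant mechanism transmits motion by elastic deformation. It is usually designed with the SIMP model of Bendsøe [2], in which the stiffness is a power of a density. To avoid fine oscillations, the density is first averaged by a filter (Bourdin [3]; Bruns and Tortorelli [4]; Sigmund [16]).

The computed mechanisms have a well-known defect: most of the deformation occurs at a few very thin hinges. Gomes and Senne [9] tested several filters, found that some of them removed checkerboards but left one-node hinges, and proposed hinge elimination as future work. Yin and Ananthasuresh [19] and Wang [18] explain the tendency by noting that the usual objectives are best served by a rigid linkage. Remedies include Poulsen's local constraint [13] and the robust formulation of Wang, Lazarov and Sigmund [17].

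These works do not say which filters keep the optimizer away from the linkage, or how much performance is then lost. An answer requires a bound valid for all topologies. Dalklint, Christiansen and Sigmund [7] compute such bounds for some wave problems, but leave static problems and filtering open. Beam theory gives the performance of a single flexure, but does not exclude better arrangements of many.

In this paper, we prove matching upper and lower bounds in linear elasticity, with solid regions around the loads and supports. The decisive property of a filter turns out to be the tail of its kernel.

- An untruncated Gaussian of width $r$ limits the selectivity to $O(r^{-2})$, provided that the input and output directions differ (Theorem 3.6).
- For the force inverter, the Gaussian is the threshold. If densities may approach zero, lighter tails admit better hinges, and radial log-concave kernels of compact support impose no limit at all (Theorem 4.5). The latter class contains the density, dilation and erosion filters of [9].
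- In an infinite strip, we find the leading constant of the Gaussian problem and an asymptotically optimal design when Poisson's ratio $\nu$ is zero. For $0<\nu<1$ we obtain explicit two-sided bounds (Theorem 5.3).

The main tool is a weighted Korn inequality. Known versions assume, for example, a Muckenhoupt condition (Cassese [6]) or a Poincaré inequality for the weight (Carrapatoso et al. [5]). A mechanism consists of almost disconnected stiff islands, so neither assumption holds uniformly. We approximate the rotation by a slowly varying field instead of a constant, and need only a one-sided bound on the Hessian of the logarithm of the stiffness. This is the curvature condition of Bakry and Émery [1] for the reciprocal weight, and we use it in a weighted $L^2$ estimate in the manner of Hörmander [10].

Section 2 formulates the problem. Section 3 proves the upper bound, and Section 4 compares the filters. Section 5 is devoted to the sharp constant, and Section 6 to finite elements. Section 7 contains the conclusions.

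## 2. Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded open box. The input $P_a$, the output $P_b$ and the support $P_0$, called *pads*, are nonempty Lipschitz open subsets of $\Omega$ with disjoint closures. We assume that $P_a$ is connected. Displacements belong to $\mathcal H=\{u\in H^1(\Omega;\mathbb R^n): u=0 \text{ in } P_0\}$. For a stiffness field $E>0$ and a fixed positive definite elasticity tensor $\mathbb A$, put
$$\mathcal E(u)=\int_\Omega E\,\mathbb A e(u):e(u),\qquad e(u)=\tfrac12(\nabla u+\nabla u^T).$$
The compliance of a load $\ell$ is $\sup_v \ell(v)^2/\mathcal E(v)$.

A *rigid motion* is an affine field with $e(u)=0$. We use the classical Korn inequality in the following form. On a bounded connected Lipschitz domain, every $u$ is within $C\|e(u)\|_{L^2}$ of a rigid motion in the $H^1$ norm. This motion may be taken to be zero if $u$ vanishes on a fixed open subset.

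**2.1. Compliant mechanisms.** Given unit vectors $\xi_a,\xi_b$, let $\ell_a(u)$ be the mean of $\xi_a\cdot u$ over $P_a$, and define $\ell_b$ likewise. Let $u_a,u_b$ be the equilibrium displacements for these loads, and set
$$a=\ell_a(u_a),\qquad b=\ell_b(u_a),\qquad c=\ell_b(u_b),\qquad \kappa=b/\sqrt{ac}.$$
Thus $b$ is the mutual energy, and $|\kappa|<1$. For $b>0$, we define the *selectivity* and the *gain* by
$$S=\frac{b^2}{ac-b^2}=\frac{\kappa^2}{1-\kappa^2},\qquad \gamma=\frac ba. \tag{1}$$
If $b\le0$, the output does not move in the desired direction, and we set $S=0$.

Two standard objectives are governed by $S$. When the input coordinate $\ell_a$ is blocked, the output compliance falls from $c$ to $c-b^2/a$. With this second load case, the ratio of Nishiwaki et al. [11], adopted in [9], is $b/(c-b^2/a)=S/\gamma$.

In the spring model of Sigmund [15], with springs $K_a,K_b$ and a unit input force, the output displacement is $u_{out}=b/[(1+K_aa)(1+K_bc)-K_aK_bb^2]$. The arithmetic-geometric mean inequality gives
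$$2\sqrt{K_aK_b}\,u_{out}\le\frac{\sqrt S}{1+\sqrt{1+S}}=1-S^{-1/2}+O(S^{-1}), \tag{2}$$
with equality for suitable springs if $b>0$. An ideal linkage can attain the value $1$.

**2.2. Filters.** A *kernel* is a radial log-concave function $k\ge0$ with integral one. It is bounded, radially nonincreasing, and decays at least exponentially. Write $k_r(x)=r^{-n}k(x/r)$, $0<r\le1$.

A *design* is a measurable $\rho:\Omega\to[\rho_{min},1]$, for some $\rho_{min}>0$, that equals $1$ on the pads. It is extended by zero outside $\Omega$. Fix $p\ge1$ and $\chi\ge1$. A *filter* assigns to each design a stiffness satisfying
$$\chi^{-1}(k_r*\rho)^p\le E\le\chi\,(k_r*\rho)^p\quad\text{in }\Omega. \tag{3}$$
We denote by $S^*(r)$ the supremum of $S$ over all designs and all $\rho_{min}>0$.

The factor $\chi$ covers the normalization $F\rho=(k_r*\rho)/(k_r*1_\Omega)$. It also covers the morphology filters of [16] with a fixed parameter $\beta$. Indeed, Jensen's inequality and the convexity of the exponential give
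$$F\rho\le\tfrac1\beta\log F(e^{\beta\rho})\le\tfrac{e^\beta-1}\beta F\rho,\qquad \tfrac{1-e^{-\beta}}\beta F\rho\le-\tfrac1\beta\log F(e^{-\beta\rho})\le F\rho .$$

The constants implied by $\lesssim$ and $\asymp$ depend only on $\Omega$, the pads, the loads, $\mathbb A$, $p$, $\chi$ and $k$. They never depend on $r$, $\rho$, $\rho_{min}$ or the mesh. From (3),
$$E\lesssim1\ \text{ in }\Omega,\qquad E\gtrsim1\ \text{ on the pads}. \tag{4}$$

## 3. A bound for all designs

In this section, we turn the displacement $u_a$ into a nonnegative scalar function of controlled energy. This function yields a second, unwanted, deformation of the mechanism.

**3.1. The rotation can be smoothed.** Let $B$ be a ball, and let $G=e^f$ be smooth on $\bar B$ with
$$\nabla^2 f\succeq-t^{-2}I. \tag{5}$$
Condition (5) says that $G$ has no ridge narrower than a Gaussian of standard deviation $t$. Its valleys may be arbitrarily deep and sharp. Put $t_n=t/\sqrt{n-1}$.

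**Lemma 3.1.** *If $w\in C^\infty(\bar B)$ vanishes on $\partial B$ and $V=G\nabla w$, then*
$$\int_B\frac{|\nabla V|^2}G\le\int_B\frac{(\operatorname{div}V)^2}G+t_n^{-2}\int_B\frac{|V|^2}G .$$

*Proof.* Let $q=\Delta w+\nabla f\cdot\nabla w$. Then $\operatorname{div}V=Gq$ and $\partial_iV_j=G(\partial_{ij}w+\partial_if\,\partial_jw)$. Define
$$Z=G\left[\nabla^2w\,\nabla w+|\nabla w|^2\nabla f-q\nabla w\right].$$
Using $\nabla q\cdot\nabla w=\nabla\Delta w\cdot\nabla w+\nabla^2f(\nabla w,\nabla w)+\nabla^2w(\nabla f,\nabla w)$, we obtain
$$\operatorname{div}Z=\frac{|\nabla V|^2-(\operatorname{div}V)^2}{G}+G\left[|\nabla w|^2\Delta f-\nabla^2f(\nabla w,\nabla w)\right].$$
The last bracket is $|\nabla w|^2$ times the trace of $\nabla^2f$ on the hyperplane orthogonal to $\nabla w$. By (5), it is at least $-t_n^{-2}|\nabla w|^2$.

On $\partial B$, the gradient of $w$ is parallel to the outer normal $\mathbf n$. If $r_B$ is the radius of $B$, then
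$$Z\cdot\mathbf n=G\,\partial_{\mathbf n}w\,(\partial^2_{\mathbf n}w-\Delta w)=-\frac{n-1}{r_B}\,G\,(\partial_{\mathbf n}w)^2\le0 .$$
The result follows from the divergence theorem. □

**Lemma 3.2.** *For every $u\in H^1_0(B;\mathbb R^n)$ there is a skew-symmetric matrix field $W\in H_0^1(B)$ such that*
$$\int_BG\left(|\nabla u-W|^2+t_n^2|\nabla W|^2\right)\le(2n-1)\int_BG\,|e(u)|^2 . \tag{6}$$

*Proof.* The construction is linear in $u$, so by density we may suppose that $u\in C_c^\infty(B)$. Fix $i<j$, write $e=e(u)$ and $\omega=\frac12(\partial_ju_i-\partial_iu_j)$, and let $w=W_{ij}$ be the smooth solution of
$$t_n^2\operatorname{div}(G\nabla w)=G(w-\omega)\ \text{ in }B,\qquad w=0\ \text{ on }\partial B .$$
Set $V=G\nabla w$ and $Q=\int G(w-\omega)^2+t_n^2\int G|\nabla w|^2$. Lemma 3.1 gives $\int|\nabla V|^2/G\le t_n^{-4}Q$.

Testing the equation with $w$, we get
$$Q=-\int G\omega(w-\omega)=-t_n^2\int\omega\operatorname{div}V=t_n^2\int\nabla\omega\cdot V.$$
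Since $\partial_l\omega=\partial_je_{il}-\partial_ie_{jl}$, another integration by parts yields
$$Q=-t_n^2\sum_l\int\left(e_{il}\,\partial_jV_l-e_{jl}\,\partial_iV_l\right)\le\Big(\int G\sum_l(e_{il}^2+e_{jl}^2)\Big)^{1/2}Q^{1/2}.$$
Therefore,
$$\int G(w-\omega)^2+t_n^2\int G|\nabla w|^2\le\int G\sum_l(e_{il}^2+e_{jl}^2). \tag{7}$$
Summing over all $i\ne j$ and adding $\int G|e|^2$, we obtain (6). □

**3.2. The free boundary causes no loss.** Suppose now that $k>0$, and let $G=(k_r*\mu)^p$, where $\mu\neq0$ is a finite nonnegative measure on $\bar\Omega$. The next lemma uses the reflection method of Nitsche [12].

**Lemma 3.3.** *There is a ball $B\supset\bar\Omega$, depending only on $\Omega$, with the following property. For every $u\in H^1(\Omega;\mathbb R^n)$ there are a rigid motion $R$ and an extension $\tilde u\in H_0^1(B)$ of $u-R$ such that*
$$\int_BG|e(\tilde u)|^2\lesssim\int_\Omega G|e(u)|^2.$$

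*Proof.* Let $G_{min}=\inf_\Omega G$. By Korn's inequality, we can choose $R$ so that $v=u-R$ satisfies $G_{min}\|v\|^2_{H^1(\Omega)}\lesssim\int_\Omega G|e(u)|^2$.

Suppose that $v$ is defined on a box that contains $\Omega$, lies in $\{x_n>0\}$ and has a face in $\{x_n=0\}$. With $T_\lambda x=(x_1,\dots,x_{n-1},-\lambda x_n)$, extend $v$ to the mirror image of the box by
$$v(x)=-3\,T_1v(T_1x)+4\,T_{1/2}v(T_{1/2}x).$$
The traces agree on the common face. The strain of $T_\lambda v(T_\lambda x)$ is $T_\lambda\,e(v)(T_\lambda x)\,T_\lambda$. Moreover, $|x-y|\ge|T_\lambda x-y|$ whenever $x_n\le0\le y_n$ and $0\le\lambda\le1$, so $G(x)\le G(T_\lambda x)$. Thus the weighted strain energy and the $H^1$ norm grow by bounded factors.

After finitely many such steps, the box contains all points within distance $1+\operatorname{diam}\Omega$ of $\Omega$. Wherever $\operatorname{dist}(x,\Omega)\ge\operatorname{diam}\Omega$, the monotonicity of $k$ gives $G(x)\le G_{min}$. We cut $v$ off in that region, which costs at most a constant times $G_{min}\|v\|_{H^1}^2$. Any ball containing the final box serves as $B$. □

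**3.3. The selectivity is bounded.** We consider smooth positive kernels such that, for some $0<\sigma\le1$,
$$\nabla^2\log k_r(x)\succeq-\sigma^{-2}I\quad\text{for }|x|\le\operatorname{diam}B. \tag{8}$$
The standard Gaussian satisfies (8) with $\sigma=r$.

**Lemma 3.4.** *Suppose that (4) and (8) hold, and that $E\asymp G=(k_r*\mu)^p$ in $\Omega$. For every $u\in\mathcal H$ there is a function $\zeta\ge0$ in $H^1(\Omega)$ that vanishes on $P_0$, has mean at least $\ell_a(u)$ on $P_a$, and satisfies*
$$\int_\Omega E|\nabla\zeta|^2\lesssim\sigma^{-2}\mathcal E(u).$$

*Proof.* For each $y\in\bar\Omega$, the function $e^{|x|^2/2\sigma^2}k_r(x-y)$ is log-convex on $B$. By Hölder's inequality, so is its integral with respect to $\mu$. Hence $G$ satisfies (5) with $t=\sigma/\sqrt p$.

Apply Lemma 3.2 to the extension given by Lemma 3.3, and add the constant matrix $\nabla R$ to the resulting field. We obtain $W$ with
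$$\int_\Omega E\left(|\nabla u-W|^2+\sigma^2|\nabla W|^2\right)\lesssim\mathcal E(u). \tag{9}$$
Let $x_a$ be the centroid of $P_a$, let $N^2=\sigma^{-2}\mathcal E(u)$, and define
$$\zeta_0(x)=\xi_a\cdot\big(u(x)+W(x)(x_a-x)\big).$$
The derivatives of $\zeta_0$ involve only $\nabla u-W$ and $\nabla W$, so $\int E|\nabla\zeta_0|^2\lesssim N^2$.

Since $u=0$ on $P_0$, (4) and (9) give $\|\zeta_0\|_{H^1(P_0)}\lesssim N$. Let $\zeta_1$ be an extension of $\zeta_0|_{P_0}$ that vanishes on $P_a$ and has $H^1$ norm $\lesssim N$.

Let $\bar W$ be the mean of $W$ on $P_a$. The mean of $\zeta_0$ on $P_a$ differs from $\ell_a(u)$ by the mean of $\xi_a\cdot(W-\bar W)(x_a-x)$. This is $O(N)$ by Poincaré's inequality.

Finally, fix a smooth $\psi\ge0$ equal to $1$ on $P_a$ and $0$ on $P_0$. The function $\zeta=|\zeta_0-\zeta_1|+CN\psi$ has the required properties for a suitable constant $C$. □

A rigid bar can transmit a force along its own line without any hinge. The following hypothesis excludes this case.

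**Hypothesis H1.** There is a rigid motion $Y$ such that $\xi_a\cdot Y\ge1$ on $P_a$ and $\xi_b\cdot Y\le0$ on $P_b$.

If $\xi_a\ne\xi_b$, as for the force inverter and the gripper, H1 holds with the constant field $Y=(\xi_a-\xi_b)/(1-\xi_a\cdot\xi_b)$.

**Lemma 3.5.** *Suppose that H1 holds. If $\zeta\ge0$ vanishes on $P_0$, has mean at least $a$ on $P_a$, and satisfies $\int E|\nabla\zeta|^2\le Ma$, then $S\lesssim M$.*

*Proof.* The field $v=\zeta Y$ belongs to $\mathcal H$. Its strain is the symmetric part of $Y\otimes\nabla\zeta$, so $\mathcal E(v)\lesssim Ma$. The load
$$\ell=\ell_a/\sqrt a-\ell_b/\sqrt c \tag{10}$$
has compliance $2(1-\kappa)$, and $\ell(v)\ge\sqrt a$. Thus $1-\kappa\gtrsim1/M$. By (1), $S\le1/(1-\kappa)$. □

**Theorem 3.6.** *Suppose that H1 holds, and that $k$ is smooth, positive and satisfies (8). Then $S^*(r)\lesssim\sigma^{-2}$. In particular, $S^*(r)\lesssim r^{-2}$ for the Gaussian kernel.*

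*Proof.* Apply Lemma 3.4 with $\mu=\rho\,dx$ and $u=u_a$, and then Lemma 3.5. □

## 4. Filtering

We now show that Theorem 3.6 is sharp, and that it fails for lighter tails. Take $\Omega=(-2,2)^n$ and, in the plane of the first two coordinates, the points
$$x_a=(-1,0),\qquad x_b=(1,0),\qquad x_\pm=(0,\pm1),\qquad o_\pm=(-1,\pm1).$$
The pads are balls of a fixed radius $\delta\le1/200$, centered at $x_a$, at $x_b$ and, for the support, at $o_\pm$. We set $\xi_a=-\xi_b=\mathbf e_1$. This is the *force inverter*.

**4.1. Test fields.** Lower bounds for $S$ come from one kinematic estimate and one static estimate.

**Lemma 4.1.** *Suppose that some $u\in\mathcal H$ satisfies $\ell_a(u)=\ell_b(u)=1$ and $\mathcal E(u)\le\mathcal K$, and that the compliance of $\ell_a-\ell_b$ is at most $\mathcal C$. Then $S\ge(\mathcal{KC})^{-1}-1$ and $|\gamma-1|\le\sqrt{\mathcal{KC}}$.*

*Proof.* We have $a,c\ge1/\mathcal K$ and $2\sqrt{ac}\,(1-\kappa)\le a+c-2b\le\mathcal C$. Hence $1-\kappa\le\mathcal{KC}/2$. If $\mathcal{KC}<1$, it follows that
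$$S\ge\frac{\kappa^2}{2(1-\kappa)}\ge\frac{(1-\mathcal{KC}/2)^2}{\mathcal{KC}}\ge\frac1{\mathcal{KC}}-1,$$
and otherwise the bound is trivial. Besides, $|a-b|=|(\ell_a-\ell_b)(u_a)|\le\sqrt{\mathcal Ca}$. □

Let $\Gamma$ be the union of the six bars that join $x_\pm$ to $x_a$, $x_b$ and $o_\pm$, and let $\Gamma_t$ be its $t$-neighborhood. Near a bar of length $l$ and direction $\tau$, we use the axial coordinate $s\in[0,l]$ and the transverse coordinate $y\perp\tau$. The points $s=l/3$ and $s=2l/3$ of each bar are its *hinge points*. Let $L_d$ be the union of the twelve layers given by $|y|\le1/10$ and axial distance at most $d$ from a hinge point.

**Lemma 4.2.** *Let $\rho_0$ be the indicator of a subset of $\Omega$ that contains the pads, and put $G_0=(k_r*\rho_0)^p$. Let $0<t\le\delta$ and $0<d\le1/20$, and suppose that $1/G_0$ is integrable on $\Gamma_t$. For small $\rho_{min}$, Lemma 4.1 applies to the design $\max\{\rho_0,\rho_{min}\}$ with*
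$$\mathcal K\lesssim d^{-2}\int_{L_d}|y|^2G_0+\sup_{\Omega\setminus\Gamma_{1/20}}G_0,\qquad \mathcal C\lesssim t^{2-2n}\int_{\Gamma_t}G_0^{-1}.$$

*Proof.* Assign the displacements $\mathbf e_1$, $-\mathbf e_1$, $\pm\mathbf e_2$ and $0$ to the joints $x_a$, $x_b$, $x_\pm$ and $o_\pm$, respectively. On each bar, the end displacements $U_0,U_1$ satisfy $(U_1-U_0)\cdot\tau=0$.

Let $g$ be the piecewise linear function that rises from $0$ to $1$ on $[l/3,2l/3]$, mollified at scale $d$. In the $1/10$-neighborhood of the bar, define the Euler–Bernoulli field
$$u=U_0+g(s)(U_1-U_0)-g'(s)\,\big((U_1-U_0)\cdot y\big)\,\tau . \tag{11}$$
The bars meet at angles of at least $45^\circ$. Their neighborhoods therefore overlap only within axial distance $1/4$ of a common joint, where the definitions agree.

The field $u$ is bounded, and $e(u)=-g''(s)((U_1-U_0)\cdot y)\,\tau\otimes\tau$. This strain is supported in $L_d$, where it is $O(|y|/d)$. Cutting $u$ off in $\Gamma_{1/10}\setminus\Gamma_{1/20}$, and using $E\lesssim G_0+\rho_{min}^p$, we obtain the bound for $\mathcal K$.

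For $v\in\mathcal H$, let $v_t(x)$ be the mean of $v$ on the ball of center $x$ and radius $t$. Write $[x,x']=(v_t(x')-v_t(x))\cdot(x'-x)$. Since $v_t(o_\pm)=0$,
$$\mathbf e_1\cdot\big(v_t(x_a)+v_t(x_b)\big)=\sum_\pm\Big([o_\pm,x_\pm]-\tfrac12[x_a,x_\pm]+\tfrac12[x_b,x_\pm]\Big). \tag{12}$$
Each bracket is a multiple of the integral of $\tau\cdot e(v_t)\tau$ along a bar. It is thus bounded by a constant times
$$t^{1-n}\int_{\Gamma_t}|e(v)|\lesssim t^{1-n}\Big(\int_{\Gamma_t}G_0^{-1}\Big)^{1/2}\mathcal E(v)^{1/2}.$$

The means over a pad and over a concentric ball agree on rigid motions. By Korn's inequality and the embedding $H^1\subset L^{2n/(n-1)}$, the left side of (12) differs from $\ell_a(v)-\ell_b(v)$ by $O(t^{(1-n)/2}\mathcal E(v)^{1/2})$. This error is absorbed, because $\int_{\Gamma_t}G_0^{-1}\gtrsim t^{n-1}$. □

**4.2. Slender frames.** The first family of designs works for every kernel.

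**Lemma 4.3.** *For $r\le\delta$, there is a design with $\mathcal{KC}\lesssim r^2$.*

*Proof.* Let $\rho_0$ be the indicator of the union of $\Gamma_r$ and the pads, and take $t=r$ and $d=1/20$. On $\Gamma_r$ we have $G_0\gtrsim1$, so $\mathcal C\lesssim r^{1-n}$. The exponential decay of $k$ gives, for some $c_0>0$, $G_0\lesssim e^{-c_0|y|/r}$ on $L_d$ and $G_0\lesssim e^{-c_0/r}$ outside $\Gamma_{1/20}$. Hence $\mathcal K\lesssim r^{n+1}$. □

**4.3. Hinges formed by the tails.** The second family has a gap at each hinge point, bridged only by the tails of the kernel.

Let $m(|x|)$ be the convolution of $k_r$ with the indicator of the ball of radius $\delta$ centered at the origin. Convolutions of log-concave functions are log-concave (Prékopa [14]). So $m$ is continuous, nonincreasing and log-concave, and $m(0)\asymp m(\delta)\asymp1$.

Define $s_0=0$, $m(s_j)=e^{-j}m(0)$ and $d_j=s_{j+1}-s_j$. The sequence $d_j$ is nonincreasing, so $d_j\le s_j/j$. We call $j$ a *record* if $d_ie^{3i/4}\le d_je^{3j/4}$ for all $i\le j$.

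**Lemma 4.4.** *If $j\ge16$ is a record and $\delta\le s_j\le4\delta$, there is a design with $\mathcal{KC}\lesssim1/j$.*

*Proof.* Put $D=s_j$ and $d=d_j\le4\delta/j$. Remove from each bar the points at distance less than $D$ from a hinge point. On the remaining segments, choose a set $X$ of $O(1)$ points, including all endpoints, with consecutive points at most $\delta$ apart. Let $\rho_0$ be the indicator of the union of the balls of radius $\delta$ centered on $X$. Then
$$G_0(x)\asymp m(\operatorname{dist}(x,X))^p.$$

The concavity of $\log m$ gives $m(s)\lesssim e^{-j-(s-D)/d}$ for all $s\ge0$. On $L_d$,
$$\operatorname{dist}(x,X)\ge\min\Big\{\sqrt{(D-d)^2+|y|^2},\ \tfrac1{10}\Big\}\ge D-d+|y|^2,$$
so $G_0\lesssim e^{-pj}e^{-|y|^2/d}$ there. Outside $\Gamma_{1/20}$, we have $G_0\lesssim e^{-pj}e^{-3/(100d)}$. Lemma 4.2 then gives
$$\mathcal K\lesssim e^{-pj}d^{(n-1)/2}.$$

Take $t=\sqrt{\delta d}\le\delta/2$. Consider a point of $\Gamma_t$ at axial distance $z\le D$ from the nearest center on its bar. If $z\le\delta/2$, its distance to $X$ is at most $\delta$. Otherwise, this distance is at most $z+t^2/2z\le z+d$. Since $j$ is a record and $p\ge1$,
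$$\int_{\Gamma_t}G_0^{-1}\lesssim t^{n-1}\int_0^{s_{j+1}}m^{-p}\lesssim t^{n-1}\sum_{i\le j}d_ie^{pi}\lesssim t^{n-1}d\,e^{pj}.$$
Thus $\mathcal C\lesssim d^{(1-n)/2}\,d\,e^{pj}$, and $\mathcal{KC}\lesssim d\lesssim1/j$. □

In the next statement, $k(s)$ denotes the radial profile of $k$.

**Theorem 4.5.** *Consider the force inverter, with $r$ sufficiently small.*

1. *If $k$ has compact support, then $S^*(r)=\infty$.*
2. *If $k$ is positive, then $S^*(r)\gtrsim r^{-2}+\log\big(k(0)/k(\delta/r)\big)$.*
3. *If $k$ is proportional to $\exp(-(1+|x|^2)^{\alpha/2})$, with $\alpha\ge1$, then $S^*(r)\asymp r^{-\max\{2,\alpha\}}$.*

*Proof.* (1) The support of $m$ is an interval $[0,s_\infty]$, with $\delta<s_\infty\le4\delta$. Bounding the volume of the intersection of two balls, we get $m(s)\le C_r(s_\infty-s)^{3/2}$. If $d_ie^{3i/4}$ were bounded, we would have $s_\infty-s_j=O(e^{-3j/4})$, and hence $e^{-j}=O(e^{-9j/8})$. This is false, so there are infinitely many records. Lemmas 4.1 and 4.4 give the claim.

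(2) Let $\Lambda=\log(k(0)/k(\delta/r))$, which tends to infinity as $r\to0$. Log-concavity gives $k_r(s+\delta)\le e^{-\Lambda}k_r(s)$. If $|y|\le\delta$ and $|x|=3\delta$, then $|x-y|\ge|y|+\delta$. Therefore $m(3\delta)\le e^{-\Lambda}m(0)$.

Among the indices with $s_i\le4\delta$, let $j$ maximize $d_ie^{3i/4}$. Then $j$ is a record. The intervals $[s_i,s_{i+1}]$ that meet $[3\delta,4\delta]$ have $i\ge\Lambda-1$, so
$$\delta\le d_je^{3j/4}\sum_{i\ge\Lambda-1}e^{-3i/4}\lesssim d_j\,e^{3(j-\Lambda)/4}.$$
Since $d_j\le s_1\le3\delta$, we conclude that $j\ge\Lambda-O(1)$. For small $r$, this also gives $s_j\ge\delta$, because $m(\delta)\asymp1$. The claim follows from Lemmas 4.1, 4.3 and 4.4.

(3) Condition (8) holds with $\sigma^{-2}\asymp r^{-\max\{2,\alpha\}}$. Combine Theorem 3.6 with part (2). □

The designs used above have gain tending to one, so the lower bounds also hold for the ratio $S/\gamma$ of [11]. Their solid parts lie in $\Gamma_\delta$, so they satisfy any given volume limit if $\delta$ is small enough.

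## 5. Force inverter design

We now compute the leading constant for the standard Gaussian kernel. Let $n=2$, and keep the pads and loads of Section 4. The elastic body is now the whole plane, with $E=(k_r*\rho)^p$. A design is a compactly supported $\rho:\mathbb R^2\to[0,1]$ that vanishes outside the strip $|x_2|\le H$, where $H\ge2$. We require $\rho=1$ on the *doubled pads*, the concentric discs of radius $2\delta$.

The space $\mathcal H$ is the completion, in the energy norm, of the compactly supported $H^1$ fields that vanish on $P_0$. We assume plane stress, with $0\le\nu<1$:
$$\mathbb Ae:e=\frac{(1-\nu)|e|^2+\nu(\operatorname{tr}e)^2}{1-\nu^2}.$$
This form is at least $|e|^2/(1+\nu)$, and at least $(\tau\cdot e\tau)^2$ for every unit vector $\tau$. Put $t=r/\sqrt p$. All limits are taken as $r\to0$.

**Lemma 5.1.** *Uniformly over all designs, $S\le(1+o(1))\,H^2/\big(4(1-\nu)t^2\big)$.*

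*Proof.* Let $u\in\mathcal H$ have compact support, with $\mathcal E(u)=1$. The weight $E$ satisfies (5) in the whole plane. By (7), there is a compactly supported $w$ such that
$$\int E(w-\omega)^2+t^2\int E|\nabla w|^2\le1+\nu,\qquad\omega=\tfrac12(\partial_2u_1-\partial_1u_2).$$
The function $\zeta_0=u_1-x_2w$ has gradient $(e_{11},\,e_{12}+\omega-w)-x_2\nabla w$. With $\varepsilon=\sqrt t$, it follows that
$$J:=\int_{|x_2|\le H+2\varepsilon}E|\nabla\zeta_0|^2\le(1+o(1))(1+\nu)H^2/t^2 .$$

Choose $H'\in(H+\varepsilon,H+2\varepsilon)$ so that the integral of $E|\nabla\zeta_0|^2$ on the lines $x_2=\pm H'$ is at most $J/\varepsilon$. Beyond these lines, redefine $\zeta_0$ to be independent of $x_2$. There, $\log E$ decreases outwards at a rate of at least $\varepsilon/t^2$. The exterior therefore contributes at most $Jt^2/\varepsilon^2=o(J)$ to $\int E|\nabla\zeta_0|^2$.

On each doubled pad, Korn's inequality puts $u$ within $O(1)$ of a rigid motion $R$ in $H^1$, and $w$ within $O(1)$ of the rotation of $R$ in $L^2$. So $\zeta_0$ is within $O(1)$, in $L^2$, of the constant value of $R_1$ on the axis $x_2=0$. Up to $O(1)$, this constant is $\ell_a(u)$, $-\ell_b(u)$ or $0$, according to the pad.

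Multiply $|\zeta_0|$ by a fixed cutoff that vanishes on $P_0$ and equals $1$ outside the doubled supports. Then add a fixed bump on $P_a\cup P_b$. The weighted norm of the gradient increases by $O(1)$. We obtain a function $\zeta$ such that $v=\zeta\mathbf e_1$ belongs to $\mathcal H$, by the decay of $E$, and
$$\ell_a(v)\ge|\ell_a(u)|,\qquad\ell_b(v)\le-|\ell_b(u)|,\qquad\mathcal E(v)\le\frac{\int E|\nabla\zeta|^2}{1-\nu^2}\le\frac{(1+o(1))H^2}{(1-\nu)t^2}.$$

We may suppose that $b>0$. Let $u$ tend to $u_a/\sqrt a$, and test the load (10) with $v$. This gives
$$2(1-\kappa)\ge(1-o(1))(1+\kappa)^2(1-\nu)\,t^2/H^2 .$$
The result follows from (1), since $2\kappa^2/(1+\kappa)^3\le1/4$ on $[0,1]$. □

**Lemma 5.2.** *There are designs with $S\ge(1-o(1))(1-\nu^2)H^2/(4t^2)$.*

*Proof.* We first describe a linkage. Fix $H_0\in(3/2,H)$ and a large $L$, and place hinges at
$$z_1=(0,-H_0),\qquad z_2=(0,H_0),\qquad z_3=(L,-1),\qquad z_4=(L,1).$$
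The axes $\tau_1,\tau_2$ of the first two hinges point towards $(L,0)$, and $\tau_3=\tau_4=\mathbf e_2$. There are five bodies, each a polygonal tree in the open strip:

- two grounded pieces, joining $o_-$ to $z_1$ and $o_+$ to $z_2$;
- an input lever, joining $x_a$, $z_1$ and $z_3$;
- an output lever, joining $x_b$, $z_2$ and $z_4$;
- the tie $[z_3,z_4]$.

We draw them so that they meet only at the $z_i$, where two of them form a straight segment along $\tau_i$. Each doubled pad meets only its own body, and is regarded as part of it.

Rotating both levers by $-1/H_0$ about $z_1$ and $z_2$, and the tie by $1-1/H_0$, gives a motion of the linkage with $\ell_a=\ell_b=1$. The relative rotations at the hinges have sizes $\theta_1=\theta_2=1/H_0$ and $\theta_3=\theta_4=1$.

Next, assign arbitrary rigid motions to the bodies, with zero on the grounded ones. Let $j_i$ be the jump of the $\tau_i$ component at $z_i$. The component of a rigid motion along a line is constant on that line. Decomposing $\mathbf e_1$ at the point $(L,0)$, we find
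$$\ell_a-\ell_b=\sum_i\pm F_ij_i,\qquad F_1=F_2=\sqrt{1+H_0^2/L^2},\quad F_3=F_4=H_0/L. \tag{13}$$
Note that $\Phi=\sum F_i\theta_i$ tends to $2/H$ as $L\to\infty$ and $H_0\to H$.

We now define the design. Fix $D>0$ small compared with all lengths and clearances of the linkage. Let $(s,y)$ be the axial and transverse coordinates at $z_i$. Delete the part $|s|<D$ of each hinge segment, and thicken the remaining segments to half-width $r^3$, with flat ends at $s=\pm D$. Set $\rho=1$ on the bodies, except that $\rho^p=\lambda_i$ on the parts $D\le|s|\le10D$ next to $z_i$. The constants $\lambda_i\in(0,1]$ are chosen proportional to $F_i/\theta_i$.

On the square $|s|,|y|\le3D$, the contribution of all other parts to $k_r*\rho$ is exponentially smaller than that of these two rectangles. Since the Gaussian factorizes, we have, uniformly on the square,
$$E=(1+o(1))\,\lambda_iA(s)\,e^{-y^2/2t^2},$$
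where $A$ is even and independent of $i$. For $|s|\le D$, $\log A(s)=-(D-|s|)^2/2t^2+O(|\log r|)$. Hence
$$q:=\sqrt{2\pi}\,t\Big/\int_{-D}^DA^{-1}=e^{-(D^2+o(1))/2t^2}.$$

For the kinematic estimate, use the motion of the linkage in its $3D$-neighborhood. Across each slab $|s|\le D$, interpolate the relative rotation by the field with axial and transverse components $\pm\theta_i(-g'(s)y,\ g(s))$. Here $g=0$ for $s\le-D$, and $g''=A^{-1}/\int_{-D}^DA^{-1}$ on $[-D,D]$. As $A$ is even, $g(s)=s$ for $s\ge D$, so the pieces match.

The only strain in the slab is the axial one, $\mp\theta_ig''y$. Cut the field off between distances $2D$ and $3D$ from the linkage, where $E\le e^{-(4D^2-o(1))/2t^2}=o(t^2q)$. We obtain
$$\mathcal K=(1+o(1))\,\frac{t^2q}{1-\nu^2}\sum_i\lambda_i\theta_i^2 .$$

For the static estimate, let $v\in\mathcal H$ with $\mathcal E(v)=1$. For each truncated body, fix a connected Lipschitz domain lying between its $D/4$- and $D/2$-neighborhoods. There, $E\ge e^{-(D^2/4+o(1))/2t^2}$. By Korn's inequality, $v$ is within $e^{(D^2/4+o(1))/4t^2}$ of a rigid motion in $H^1$ of that domain. This motion is zero for the grounded pieces.

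Let $\pi(y)$ be the probability density on $|y|\le D/8$ proportional to $e^{-y^2/2t^2}$. It is even, and its $L^2$ norm is polynomial in $1/t$. The trace theorem on the segments $s=\pm D$ shows that the jumps of the rigid motions satisfy
$$j_i=\iint_{|s|\le D}\pi(y)\,\tau_i\cdot e(v)\tau_i\,ds\,dy+o(q^{-1/2}).$$
By the Cauchy–Schwarz inequality, the square of the integral is at most $(1+o(1))\,\mathcal E_i/(\lambda_iq)$, where $\mathcal E_i$ is the energy of $v$ in the slab. Replacing $v$ by the rigid motions changes $\ell_a(v)-\ell_b(v)$ by $o(q^{-1/2})$. Thus (13) and $\sum\mathcal E_i\le1$ give
$$\mathcal C=(1+o(1))\,q^{-1}\sum_iF_i^2/\lambda_i .$$

By the choice of $\lambda_i$, $\mathcal{KC}=(1+o(1))\,t^2\Phi^2/(1-\nu^2)$. Apply Lemma 4.1, and then let $L\to\infty$ and $H_0\to H$ slowly as $r\to0$. □

**Theorem 5.3.** *For the Gaussian-filtered force inverter in the strip,*
$$(1-\nu^2)\,\frac{pH^2}4\le\liminf_{r\to0}r^2S^*(r)\le\limsup_{r\to0}r^2S^*(r)\le\frac1{1-\nu}\,\frac{pH^2}4 .$$
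*In particular, $S^*(r)\sim pH^2/(4r^2)$ if $\nu=0$.*

*Proof.* Combine Lemmas 5.1 and 5.2. □

For $\nu=0$, the supremum of the left side of (2) over all designs and springs is therefore $1-(2+o(1))\,r/(\sqrt p\,H)$. It is approached by two long levers, pivoted at opposite edges of the strip and tied at their far ends.

## 6. The discrete problem

We return to a bounded box, with $n=2$ and $\xi_a\ne\xi_b$. The mesh consists of squares of side $h\le1$, and the fixed pads are unions of elements. Displacements are continuous and bilinear on each element $T$. The stiffness takes a constant value $E_T>0$ on $T$ and satisfies (4). We denote the resulting selectivity by $S_h$.

Let $I_h\ge1$ be the least number such that
$$\min\{E_{T_1},E_{T_3}\}\le I_h\max\{E_{T_2},E_{T_4}\}$$
whenever $T_1,\dots,T_4$ surround a node in cyclic order. A large $I_h$ means that the design has a one-node hinge of high contrast. This index is a multiplicative form of the quasi-monotonicity condition of Dryja, Sarkis and Widlund [8] and Poulsen [13]. We write $T\sim T'$ if two elements share an edge.

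**Lemma 6.1.** *Suppose that numbers $\zeta_T$ vanish on $P_0$, have mean at least $a-N$ on $P_a$, and satisfy*
$$\sum_{T\sim T'}\min\{E_T,E_{T'}\}\,(\zeta_T-\zeta_{T'})^2\le N^2,$$
*where $N\geq 0$. Then $S_h\lesssim I_hN^2/a$.*

*Proof.* For each node $z$, let $T(z)$ be a stiffest adjacent element. If $z$ touches $P_0$ or $P_a$, choose $T(z)$ in that pad instead. By (4), $E_T\lesssim E_{T(z)}$ for every $T$ adjacent to $z$.

Such a $T$ is joined to $T(z)$ across at most two edges at $z$, through elements of stiffness $\gtrsim E_T/I_h$. Summing, we get
$$\sum_z\sum_{T\ni z}E_T(\zeta_T-\zeta_{T(z)})^2\lesssim I_hN^2 .$$
Let $\zeta$ be the bilinear function with nodal values $|\zeta_{T(z)}|$. It vanishes on $P_0$, satisfies $\int E|\nabla\zeta|^2\lesssim I_hN^2$, and has mean at least $a-O(\sqrt{I_h}\,N)$ on $P_a$. Add $C\sqrt{I_h}\,N$ times the interpolant of the function $\psi$ of Lemma 3.4. Since $Y$ can be taken constant, the proof of Lemma 3.5 applies in the finite element space. □

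The discrete Gaussian filter replaces $\rho_T$ by a weighted mean $\phi_T$ of the densities. The weights are $k_r(x_T-x_{T'})$ for centroids at distance at most $r_c$, and zero otherwise. We set $E_T=\phi_T^p$.

**Theorem 6.2.** *Under the assumptions of this section, every design satisfies $S_h\lesssim I_hh^{-2}$. If the discrete Gaussian filter is used, with $\rho_{min}\le1/3$ and*
$$r_c\ge r\sqrt{2\log(1/\rho_{min})},\qquad h\sqrt{\log(1/\rho_{min})}\le r\le1, \tag{14}$$
*then $I_h\lesssim1$ and $S_h\lesssim r^{-2}$.*

*Proof.* Let $R_T$ be the rigid motion that has the same mean and mean rotation on $T$ as the discrete solution $u_a$. Put $\zeta_T=\xi_a\cdot R_T(x_a)$, where $x_a$ is the centroid of $P_a$. For $T\sim T'$, the scaled Korn inequality on $T\cup T'$ gives
$$(\zeta_T-\zeta_{T'})^2\lesssim h^{-2}\int_{T\cup T'}|e(u_a)|^2 .$$
Korn's inequality on $P_a$ shows that the mean of $\zeta_T$ there is $a+O(\sqrt a)$. Lemma 6.1, with $N^2\asymp a/h^2$, proves the first claim.

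For the second, let $\mu=h^2\sum_T\rho_T\delta_{x_T}$. Since $h\le r$, we have $k_r*\mu\lesssim1$ everywhere and $k_r*\mu\gtrsim\rho_{min}$ in $\Omega$. Comparing the sum with an integral, the terms of $(k_r*\mu)(x_T)$ omitted by the cutoff add up to at most
$$C\exp\big(-(r_c-2h)_+^2/2r^2\big)\lesssim\rho_{min},$$
where we used (14). The retained terms add up to $\gtrsim\rho_{min}$. So $\phi_T\asymp(k_r*\mu)(x_T)$.

The function $f=\log(k_r*\mu)$ satisfies $\nabla^2f\succeq-r^{-2}I$. Hence $f(x+r^2\nabla f(x))\ge f(x)+r^2|\nabla f(x)|^2/2$, which gives
$$|\nabla f|^2\lesssim r^{-2}\log(1/\rho_{min})\le h^{-2}\quad\text{in }\Omega.$$
Consequently, $E\asymp(k_r*\mu)^p$ and $I_h\lesssim1$. Apply Lemma 3.4 to $u_a$, and let $\zeta_T$ be the mean of the resulting function on $T$. By Poincaré's inequality on each $T\cup T'$, Lemma 6.1 applies with $N^2\asymp a/r^2$. □

Thus a selectivity much larger than $h^{-2}$ can only be obtained with a one-node hinge. The density filter used for mechanisms in [9] is a Gaussian cut at three standard deviations, with a standard deviation of at most one element. It does not satisfy (14) for small $\rho_{min}$.

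## 7. Conclusions and future work

We have shown that the tail of a density filter decides how closely a design can approach a rigid linkage. Under H1, a Gaussian filter gives the bound $S\lesssim r^{-2}$ at every stiffness contrast, and this order is attained by the force inverter. For the same problem, kernels of compact support give no bound that is uniform in $\rho_{min}$. Conditions (14) say how wide the stencil and how fine the mesh may be chosen so that the Gaussian bound survives discretization.

These results concern small displacements and global optima. They do not predict which local solution an algorithm will return. The designs of Section 4.3 have very soft hinges and need a small $\rho_{min}$, and we have not determined the optimal selectivity as a function of a fixed $\rho_{min}$.

The leading constant also remains unknown for $\nu\ne0$ and for bounded design domains. The proof of Lemma 5.2 suggests that it is governed by the minimum of $\sum F_i\theta_i$ over all linkages that fit in the domain.
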